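\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{The Largest Delay That a Linear Announcement Can Absorb in Queues with Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queues oscillate when customers choose among them using old information. In a fluid model of $N$ identical queues with arrival rate $\lambda$, service rate $\mu$ and logit sensitivity $\theta$, Novitzky, Pender, Rand and Wesson showed that announcing the queue velocity postpones the oscillations. Their best critical delay is of order $1/\lambda$, and they asked how many further derivatives a given delay requires. We optimize over all linear time-invariant announcements that use the last $T$ time units and report a constant queue correctly. Fix $T>0$, and require local stability for all arrival rates up to $\lambda$ and all delays up to $\Delta$. We prove that, as $\lambda\to\infty$, the supremum of the attainable $\Delta$ is asymptotic to
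\[
\frac{4}{e\nu}\sqrt{\frac{N\mu}{\lambda\theta}},\qquad\text{where }\ \nu\tan\frac{\nu T}{2}=\mu,\quad 0<\nu<\frac{\pi}{T}.
\]
We also answer the question about derivatives for a fixed delay and large $\lambda$. Raw derivatives beyond the first always destabilize the queues, so we smooth them on a fixed time scale. The least number needed for local stability is then of order $\log\lambda$ if the arrival rate and the delay are known, and of order $\log^2\lambda$ if all shorter delays must be covered. If all lower arrival rates must be covered, it is asymptotic to an explicit multiple of $\sqrt\lambda$. Finally, for large $\lambda$, one explicit announcement makes every solution of the nonlinear model converge for delays up to a fraction $(e/4)\sqrt{2/N}$ of the displayed value.
\end{abstract}

\section{Introduction}
Hospitals, amusement parks and road networks publish congestion figures so that customers will spread themselves over the available facilities. A customer who acts on such a figure reaches the facility some time later. Meanwhile others have acted on the same figure, and the queue that looked short has become long. The manager cannot remove the travel time, but can decide what to announce. How much delay can a good announcement absorb? How much must it know about the history of the queue?

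The harm done by old information is well documented. Mitzenmacher \cite{mitz} shows that it can make load balancing perform badly. Pender et al.\ \cite{prw} study a fluid model with multinomial logit choice, and compute the critical delay when either the queue length or its moving average is announced. Novitzky and Pender \cite{np} and Abe and Phung-Duc \cite{abe} treat random delays. Novitzky et al.\ \cite{nprw} turn to design. They announce $q_i+\delta\dot q_i$ and find the weight $\delta$ that maximizes the critical delay. For large $\lambda$, their formula raises the critical delay from $1.57\,N/(\lambda\theta)$ to $1.82\,N/(\lambda\theta)$. They close by asking for the least number of higher derivatives that guarantees stability at a given delay.

These papers analyze particular announcements or one-parameter families. Here we find the limits of all linear announcements with a given amount of memory. Some restriction on memory is necessary, since sufficiently slow exponential smoothing stabilizes any delay by hiding the state of the queues.

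The closest mathematical work concerns discrete time. C\'ordova and Ruscheweyh \cite{cr} determine the largest range of a polynomial that omits a slit. Dmitrishin and Khamitova \cite{dk} and Dmitrishin et al.\ \cite{dhkks} solve the corresponding problem of delayed feedback control: with $n$ equally spaced samples, the longest interval of gains that can be stabilized has length $\cot^2(\pi/(2n+2))$. Their square law is the prototype of ours. It requires the delay to be known and every lag to be a multiple of it. We allow arbitrary lags, which is what brings in the frequency $\nu$, and we allow an unknown delay, which changes the constant. The delay margin problem of robust control \cite{rkl} is different: it concerns unstable plants and unrestricted controllers. G\"urb\"uzbalaban et al.\ \cite{dream} study a related design problem for momentum methods with delay.

\subsection{Contributions of Paper}
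We use the fluid model of \cite{nprw}. Stability is local unless stated otherwise.
\begin{itemize}
\item We give a closed-form bound, valid for all parameters, on the range of arrival rates $(0,\lambda]$ that can be stabilized with a given window or a given number of smoothed derivatives (Theorem \ref{thm:bound}).
\item When the memory is long compared with the delay, we find the exact asymptotics of this range, both for a known delay and for all delays below a bound (Theorem \ref{thm:sharp}). Any fixed window $T>0$ raises the best critical delay from order $\lambda^{-1}$ to order $\lambda^{-1/2}$ (Corollary \ref{cor}).
\item For a fixed delay and large $\lambda$, we determine the growth of the shortest sufficient window and of the least number of smoothed derivatives, under four requirements of robustness (Theorem \ref{thm:table}).
\item For small delays, we give an explicit announcement that is globally stable. For each fixed $N$, its delay range is within a constant factor of the optimum (Theorem \ref{thm:global}).
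\end{itemize}
The stability constraint is not convex, and the announcements with a given window form an infinite-dimensional family. The main step replaces the characteristic function by a symmetrized function whose boundary phase takes only the values $-\pi$, $0$ and $\pi$. Linear estimates of this phase then give the upper bounds.

\subsection{Organization of Paper}
Section \ref{sec:model} describes the model and the stability requirements. Section \ref{sec:max} proves the upper bounds and constructs announcements that attain them asymptotically. Section \ref{sec:number} counts the derivatives that a given delay requires. Section \ref{sec:global} treats large disturbances. Two computations are left to the Appendix.

\section{The Queueing Model}\label{sec:model}
Customers arrive at rate $\lambda$ and choose among $N\ge2$ infinite-server queues with service rate $\mu$. They see an announcement $a_i$ for each queue and travel for a time $\tau>0$, so that
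\begin{equation}\label{model}
\dot q_i(t)=\lambda\,\frac{\exp(-\theta a_i(t-\tau))}{\sum_{j=1}^N\exp(-\theta a_j(t-\tau))}-\mu q_i(t).
\end{equation}
We replace the velocity weight of \cite{nprw} by a finite real signed measure $\delta$:
\begin{equation}\label{ann}
a_i(t)=q_i(t)+\int_{[0,\infty)}\dot q_i(t-r)\,\delta(dr).
\end{equation}
Initial histories are bounded and Lipschitz. The method of steps gives a unique solution, with \eqref{model} holding almost everywhere. The equilibrium is $q_i=q^*=\lambda/(N\mu)$. We consider two classes of announcements.

\paragraph{A window of length $T$.} The class $\W_T$ consists of all $\delta$ supported in $[0,T]$. It contains every rule $\int q_i(t-r)\eta_0(dr)+\int\dot q_i(t-r)\eta_1(dr)$, with $\eta_0,\eta_1$ finite signed measures on $[0,T]$, that reports a constant queue correctly. Moving averages and finite-difference forecasts are examples.

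\paragraph{$K$ smoothed derivatives.} Fix $\varepsilon>0$. The class $\D_K$ consists of the rules
\begin{equation}\label{der}
a_i=q_i+\sum_{n=1}^K\delta_n\Big(1+\varepsilon\frac{d}{dt}\Big)^{-(n-1)}q_i^{(n)},\qquad\delta_n\in\mathbb R .
\end{equation}
Each differentiation after the first is followed by exponential smoothing. The family proposed in \cite{nprw} is \eqref{der} with $\varepsilon=0$. If $\varepsilon=0$, $K\ge2$ and $\delta_K\ne0$, the characteristic equation is of advanced type and has roots with arbitrarily large real part \cite[Chapter 12]{bc}. Thus some smoothing is unavoidable. The velocity announcements form the class $\W_0=\D_1$.

\subsection{Conditions for Stability}
Let $\hat\delta$ be the Laplace transform of $\delta$, and put
\[
\rho=\frac{\lambda\theta}{N\mu},\qquad H(s)=\frac{\mu\,(1+s\hat\delta(s))}{s+\mu}.
\]
We call $\rho$ the \emph{load}. The total queue length converges at rate $\mu$. After linearization, each difference $q_i-q_j$ has the characteristic function $(s+\mu)f(s)$, where
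\begin{equation}\label{char}
f(s)=1+\rho H(s)e^{-s\tau}.
\end{equation}

We identify an announcement with $H$. In both classes $H$ is real on the real axis, $H(0)=1$, and $H$ is bounded and analytic in a half-plane $\Re s>-c$ with $c>0$. The class $\D_K$ consists of the real proper rational functions with denominator $(s+\mu)(1+\varepsilon s)^{K-1}$ and $H(0)=1$. Since $\hat\delta=H/\mu+(H-1)/s$, the class $\W_T$ contains the Laplace transform of every finite real measure on $[0,T]$ with total mass one.

Write $\Pi=\{\Re s>0\}$. An announcement is \emph{stable at $(\rho,\tau)$} if $f$ has no zeros in some half-plane $\Re s>-c$ with $c>0$. This is equivalent to $\inf_\Pi|f|>0$. One implication holds because $f'$ is bounded. The other follows from Hurwitz's theorem applied to vertical translates of $f$, since $f\to1$ uniformly as $\Re s\to\infty$. Given $\rho$ and $\Delta$, a manager may require stability
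\begin{itemize}
\item[(S1)] at $(\rho,\Delta)$ only;
\item[(S2)] at $(\rho,\tau)$ for all $0<\tau\le\Delta$;
\item[(S3)] at $(r,\Delta)$ for all $0<r\le\rho$;
\item[(S4)] at $(r,\tau)$ for all $0<r\le\rho$ and $0<\tau\le\Delta$.
\end{itemize}
Requirement (S4) suits a manager who knows only the peak demand and the longest travel time. Note that (S3) implies that $\rho H(s)e^{-s\Delta}$ omits the slit $\Sigma=(-\infty,-1]$ on $\overline\Pi$.

We use two standard consequences of the maximum principle for bounded analytic functions in $\Pi$.

\begin{lemma}\label{lem:basic}
(a) If $w$ is analytic in $\Pi$, $|w|\le1$ and $w=O(e^{-\Delta\Re s})$, then $|w(s)|\le e^{-\Delta\Re s}$.

(b) Let $f_t$, $0\le t\le1$, be bounded and analytic in $\Pi$, continuous on $\overline\Pi$, and continuous in $t$ for the supremum norm. Suppose $|f_t|\ge c>0$ on the imaginary axis and $\inf_\Pi|f_0|>0$. Then $|f_t|\ge c$ in $\Pi$ for all $t$.
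\end{lemma}
\begin{proof}
For (a), apply the maximum principle to $we^{s\Delta}$. For (b), whenever $1/f_t$ is bounded it is bounded by $1/c$. The set of such $t$ is therefore open and closed.
\end{proof}

The memory of a class is recorded by the function
\[
B(s)=\frac{\mu-s}{\mu+s}\,e^{-sT}\quad\text{for }\W_T,\qquad
B(s)=\frac{\mu-s}{\mu+s}\Big(\frac{1-\varepsilon s}{1+\varepsilon s}\Big)^{K-1}\quad\text{for }\D_K .
\]
Direct substitution shows that $B(s)H(-s)$ is bounded and analytic on $\overline\Pi$ for every $H$ in the class. We have $|B|\le1$ in $\Pi$ and $B(i\omega)=e^{-i\beta(\omega)}$, where
\[
\beta(\omega)=2\arctan\frac\omega\mu+T\omega\qquad\text{or}\qquad
\beta(\omega)=2\arctan\frac\omega\mu+2(K-1)\arctan\varepsilon\omega .
\]
For $d>0$ let $\nu_d$ be the positive root of $\beta(\omega)+d\omega=\pi$. If $T>0$ or $K\ge2$, define also
\[
\beta(\nu)=\pi,\qquad m=\beta'(\nu).
\]
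For $\W_T$ this says $\nu\tan(\nu T/2)=\mu$ with $0<\nu<\pi/T$, and $m\ge T$. Since $\beta$ is increasing and concave on $[0,\infty)$, we have $d\nu_d=\beta(\nu)-\beta(\nu_d)\ge m(\nu-\nu_d)$, and
\begin{equation}\label{nu}
m\nu\le\pi,\qquad 1\le\nu/\nu_d\le1+d/m .
\end{equation}
The next result says that memory limits how fast the phase of $f$ can fall.

\begin{proposition}\label{prop:phase}
Let $H$ be stable at $(\rho,\Delta)$. Write $f(i\omega)=|f(i\omega)|e^{-i\varphi(\omega)}$ with $\varphi$ continuous and $\varphi(0)=0$. Then $b(s)=e^{-s\Delta}B(s)f(-s)/f(s)$ satisfies $|b|\le1$ in $\Pi$, and
\begin{equation}\label{phase}
2\varphi'(\omega)\le\Delta+\beta'(\omega).
\end{equation}
\end{proposition}
\begin{proof}
The numerator of $b$ equals $e^{-s\Delta}B(s)+\rho B(s)H(-s)$, so $b$ is bounded and analytic on $\overline\Pi$. On the axis $b(i\omega)=\exp(-i(\Delta\omega+\beta-2\varphi))$. Hence $|b|\le1$, and $\partial_x\log|b(x+i\omega)|\le0$ at $x=0$. By the Cauchy--Riemann equations this derivative equals $2\varphi'-\Delta-\beta'$.
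\end{proof}

\section{Achieving Maximum Stability}\label{sec:max}
For a given class and delay $\Delta$, let $\rho_3$ and $\rho_4$ be the suprema of the loads at which some announcement in the class satisfies (S3) and (S4), respectively. Put
\[
A_3=4,\qquad A_4=16/e^2 .
\]
Our goal is to show that $\rho_j\sim A_j/(\nu\Delta)^2$ when the memory is long compared with the delay.

\subsection{Upper Bounds for Every Announcement}
We begin with the symmetrization. Throughout this subsection $f$ is given by \eqref{char} with $\tau=\Delta$, and $\Log$ is the principal logarithm.

\begin{proposition}\label{prop:sym}
Assume \emph{(S3)}. Let $d>0$ and $\Theta(s)=e^{-s(\Delta+d)}B(s)$, and define
\[
g=\Log f+\Log(1+e^{-sd}b)-\Log(1+\Theta).
\]
Then $g$ is analytic in $\Pi$ and near $0$, and $g(0)=\log(1+\rho)$. Outside a discrete set, the odd function $\psi(\omega)=-\Im g(i\omega)$ satisfies
\begin{equation}\label{psi}
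\psi(\omega)\in\{-\pi,0,\pi\},\qquad\text{and}\qquad\psi(\omega)\le0\ \text{ for }0<\omega<\nu_{\Delta+d}.
\end{equation}
Moreover, for every $x>0$,
\begin{equation}\label{two}
1+\rho\le f(x)\,\coth\frac{xd}{2}\,\Big(1+\frac{x^2}{\nu_{\Delta+d}^2}\Big).
\end{equation}
\end{proposition}
\begin{proof}
By (S3), $f$ omits $(-\infty,0]$ on $\overline\Pi$. Both $e^{-sd}b$ and $\Theta$ have modulus at most $e^{-d\Re s}$ and equal $1$ at the origin. So $g$ is well defined, has the stated value at $0$, and satisfies $|\Im g|<\pi+\frac\pi2+\frac\pi2$. This strict bound also holds on the axis, away from the discrete set where $1+\Theta$ or $1+e^{-sd}b$ vanishes.

Write $\Theta(i\omega)=e^{-i\vartheta}$ with $\vartheta=\beta(\omega)+(\Delta+d)\omega$. Then
\[
e^{g(s)}=\frac{f(s)+\Theta(s)f(-s)}{1+\Theta(s)},\qquad
e^{g(i\omega)}=\frac{\Re\big(e^{i\vartheta/2}f(i\omega)\big)}{\cos(\vartheta/2)}\in\mathbb R .
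\]
Thus $\psi$ is a multiple of $\pi$, which proves the first part of \eqref{psi}. If $0<\omega<\nu_{\Delta+d}$, then $0<\vartheta<\pi$ and $\arg(1+\Theta)=-\vartheta/2$. Integrating \eqref{phase} gives $\varphi\le\vartheta/2$. Hence
\[
\psi=\varphi-\vartheta/2-\arg(1+e^{-sd}b)\le\pi/2,
\]
and therefore $\psi\le0$.

The function $g$ has bounded imaginary part and is real on the positive axis. The Schwarz integral formula and \eqref{psi} give
\[
g(0)-g(x)=\frac2\pi\int_0^\infty\frac{x^2\,\psi(\omega)}{\omega(\omega^2+x^2)}\,d\omega\le\log\Big(1+\frac{x^2}{\nu_{\Delta+d}^2}\Big).
\]
Since $e^{g(x)}\le f(x)(1+e^{-xd})/(1-e^{-xd})$, this proves \eqref{two}.
\end{proof}

The delay forces $g$ to decay exponentially in $\Pi$. Combining this with \eqref{psi} gives a bound for all parameters.

\begin{theorem}\label{thm:bound}
For each of the classes $\W_T$ and $\D_K$, and for every $\Delta>0$,
\[
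\rho_4\le\rho_3\le\frac{1}{\sinh^2(\nu_{2\Delta}\Delta/2)} .
\]
\end{theorem}
\begin{proof}
Assume (S3), take $d=\Delta$ in Proposition \ref{prop:sym}, and write $\alpha=\nu_{2\Delta}$. The function
\[
S(s)=\frac{\alpha}{\sinh\alpha\Delta}\cdot\frac{\sinh\big(\Delta\sqrt{s^2+\alpha^2}\big)}{\sqrt{s^2+\alpha^2}}
\]
is even, entire and real on the imaginary axis. It satisfies $S(0)=1$ and $|S|+|S'|\le Ce^{\Delta|\Re s|}/(1+|s|)$. On each half-plane $\Re s\ge x>0$ we have $g=O(e^{-\Delta\Re s})$, so $gS/s=O(|s|^{-2})$ there. By Cauchy's theorem its integral along $s=x+i\omega$ vanishes. Taking real parts,
\begin{equation}\label{contour}
\int_{\mathbb R}\Re g\;\Re\frac Ss\,d\omega=\int_{\mathbb R}\Im g\;\Im\frac Ss\,d\omega .
\end{equation}

Now let $x\downarrow0$. The entire function $(S-1)/s$ is purely imaginary on the axis, so
\[
\Re\frac Ss=\frac{x}{x^2+\omega^2}+O\Big(\frac{x}{1+\omega^2}\Big).
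\]
Also $\Re g=O(\log(1/x))$ on the line, and $g$ is continuous at $0$. Hence the left side of \eqref{contour} tends to $\pi g(0)$. On the right side, $\Im g$ is bounded and is $O(|\omega|)$ near the origin, so dominated convergence applies. We obtain
\[
g(0)=\frac2\pi\int_0^\infty\psi(\omega)\frac{S(i\omega)}{\omega}\,d\omega .
\]
Since $S(i\omega)>0$ for $0<\omega<\alpha$, \eqref{psi} and the substitution $u^2=\omega^2-\alpha^2$ give
\[
\log(1+\rho)\le\frac{2\alpha}{\sinh\alpha\Delta}\int_0^\infty\frac{|\sin\Delta u|}{u^2+\alpha^2}\,du
=\frac{2}{\sinh\alpha\Delta}\Big(1-2\sum_{n\ge1}\frac{e^{-2n\alpha\Delta}}{4n^2-1}\Big)
=2\log\coth\frac{\alpha\Delta}2 .
\]
The first equality uses the Fourier series of $|\sin|$, and the second uses partial fractions. The theorem follows from $\coth^2-1=\sinh^{-2}$.
\end{proof}

Requiring stability at shorter delays costs a further constant factor. To find it we compare $H$ with
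\begin{equation}\label{Qstar}
Q_*(\sigma)=\frac{(w+2)^2}{\sigma^2}\,e^{\sigma-w}=\frac{w+2}{w-2}\,e^{\sigma-w},\qquad w=\sqrt{\sigma^2+4},\quad\Re w\ge0 .
\end{equation}
This is a version of Bode's ideal cutoff characteristic \cite{bode} that accounts for a delay. The reciprocal $1/Q_*$ is analytic in $\Pi$, continuous on $\overline\Pi$, and tends to $1$ at infinity. On the axis,
\begin{equation}\label{Qaxis}
Q_*(iy)=\begin{cases}-\dfrac{2+w}{2-w}\,e^{-w}\,e^{iy},&0<y\le2,\quad w=\sqrt{4-y^2},\\[10pt]
-e^{i(y-u+2\arctan(u/2))},&y>2,\quad u=\sqrt{y^2-4}.\end{cases}
\end{equation}
In both cases $Q_*(iy)=-ce^{iyt}$ for some $c\ge1$ and $0<t\le1$.

\begin{proposition}\label{prop:real}
Let $j\in\{3,4\}$. If \emph{(S$j$)} holds, then $f(x)\le1+A_j/(x\Delta)^2$ for all $x>0$.
\end{proposition}
\begin{proof}
Rescale time so that $\Delta=1$. Under (S3), Lemma \ref{lem:basic}(a) applies to $(\sqrt f-1)/(\sqrt f+1)$. It gives $f(x)\le\coth^2(x/2)\le1+4/x^2$.

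Assume (S4), and consider the bounded function $U=\rho H/Q_*$. It vanishes at $0$ and is not constant. If $U(iy)\in[1,\infty)$ for some $y>0$, then \eqref{Qaxis} gives $\rho H(iy)e^{-iyt}\in\Sigma$ for some $0<t\le1$, contrary to (S4). By conjugation, $U$ omits $[1,\infty)$ on the whole axis.

For $|y|\ge2\pi$, the numbers $e^{-iy\tau}$ with $0<\tau\le1$ cover the unit circle, so (S4) forces $|\rho H(iy)|<1$. The Poisson representation of $H$ then gives $\limsup|U(s)|\le1$ as $|s|\to\infty$ in $\Pi$.

It follows that $U(\Pi)\cap(1,\infty)$ is relatively closed in $(1,\infty)$. It is also open and bounded, so it is empty. Therefore
\[
f(x)-1\le Q_*(x)e^{-x}=\frac{(w+2)^2e^{-w}}{x^2}\le\frac{16}{e^2x^2},
\]
because $w=\sqrt{x^2+4}\ge2$.
\end{proof}

\subsection{Announcements That Attain the Bounds}
We build an announcement from two factors. The first uses almost all of the memory and acts at low frequencies. It plays the part that the extremal polynomials of Fej\'er play in \cite{dk,dhkks}. For $T>0$ or $K\ge2$, define
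\begin{equation}\label{ell}
\ell(s)=\frac{\nu^2}{s^2+\nu^2}-\frac{2\nu^2s\,(1+B(s))}{m\,(s^2+\nu^2)^2},\qquad E(s)=\frac{s^2\ell(s)}{\nu^2}.
\end{equation}

\begin{proposition}\label{prop:ell}
The function $\ell$ has no poles at $\pm i\nu$, and $\ell(0)=1$. With an absolute constant $C$,
\begin{equation}\label{ellprop}
\Im\ell(i\omega)=-\frac{2\nu^2\omega(1+\cos\beta(\omega))}{m(\omega^2-\nu^2)^2}\le0\quad(\omega\ge0),\qquad
|E(i\omega)-1|\le\frac{C}{m\omega}\quad(m\omega\ge2\pi).
\end{equation}
Let $H=\ell\cdot(1+cs+s^2R(s))$ with $c$ real.
\begin{itemize}
\item[(a)] If $\ell$ is built from $\W_T$, and $R$ is the Laplace transform of a finite real measure on $[0,T']$, then $H\in\W_{T+T'}$.
\item[(b)] If $\ell$ is built from $\D_K$, and $R$ is a real polynomial of degree $n$ in $1/(1+\varepsilon s)$, then $H\in\D_{K+n}$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $B(i\nu)=-1$ and $B'(i\nu)=m$. So the two fractions in \eqref{ell} have simple poles at $i\nu$ with the same residue $\nu/(2i)$, and these cancel. The statements in \eqref{ellprop} follow from \eqref{ell} and $m\nu\le\pi$.

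In case (a), $(s+\mu)\ell=P_0+P_1e^{-sT}$, where $P_0,P_1$ are strictly proper rational functions with poles only at $\pm i\nu$. This is the Laplace transform $\hat u$ of a function $u$ that is an exponential polynomial on $(0,T)$ and on $(T,\infty)$. Since $\hat u$ is entire, $u$ vanishes on $(T,\infty)$. Now $\hat u(0)=\mu$, and
\[
\hat\delta=\frac{\hat u/\mu-1}{s}+\frac{c\,\hat u+s\hat u\,R}{\mu}.
\]
As $u$ has bounded variation, this is the transform of a finite measure on $[0,T+T']$.

In case (b), $\ell$ has denominator $(s+\mu)(1+\varepsilon s)^{K-1}$ and is $O(s^{-2})$. So $H$ is proper and has the required denominator.
\end{proof}

The second factor acts at frequencies of order $1/\Delta$. Put $I_3=\{1\}$ and $I_4=[0,1]$. Let $\mathcal A$ be the space of functions that are analytic in $\Pi$, real on the positive axis, and continuous on $\overline\Pi\cup\{\infty\}$.

\begin{proposition}\label{prop:Q}
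Let $j\in\{3,4\}$. There are functions
\[
Q(\sigma)=A\Big(\frac1{\sigma^2}+\frac c\sigma+R(\sigma)\Big),\qquad c>1,\quad R\in\mathcal A,
\]
with $A$ arbitrarily close to $A_j$, such that for every $y_0>0$ the set $\{Q(iy)e^{-iyt}:y\ge y_0,\ t\in I_j\}$ has positive distance from $\Sigma$.
\end{proposition}
\begin{proof}
Let $\eta>0$ be small. For $j=3$ take
\[
Q(\sigma)=\frac{4(1+\eta\sigma)}{(1+\eta\sigma-e^{-\sigma})^2},\qquad A=\frac4{(1+\eta)^2},\qquad c=1+\frac{\eta^2}{1+\eta}.
\]
Then $Qe^{-\sigma}=4z/(1-z)^2$ with $z=e^{-\sigma}/(1+\eta\sigma)$. For $y\ge y_0$, the point $z$ stays in a compact subset of the unit disc, and $4z/(1-z)^2$ maps the disc onto $\mathbb C\setminus\Sigma$.

For $j=4$ take
\[
Q(\sigma)=(1-\eta)\,\frac{1-\eta+\sigma}{1+\sigma}\,Q_*(\sigma),\qquad A=\frac{16(1-\eta)^2}{e^2},\qquad c=\frac1{1-\eta}.
\]
At $\sigma=iy$ with $y>0$, the middle factor has modulus below $1$ and argument in $(0,\pi/2)$. By \eqref{Qaxis}, $|Q(iy)|\le1-\eta$ for $y\ge2$. For $y_0\le y\le2$, the number $Q(iy)e^{-iyt}$ has argument in $(-\pi,2-\pi/2)$, and compactness finishes the proof.
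\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:sharp}
Consider either the class $\W_T$ as $T/\Delta\to\infty$, uniformly in $\mu$, or the class $\D_K$ as $K\to\infty$ with $\mu,\varepsilon,\Delta$ fixed. Then
\[
\rho_3\sim\frac{4}{\nu^2\Delta^2},\qquad\rho_4\sim\frac{16}{e^2\nu^2\Delta^2}.
\]
\end{theorem}
\begin{proof}
In the first regime $m\ge T$. In the second, $\nu\sim\pi/(2\varepsilon K)$ and $m\sim2\varepsilon K$. So $m/\Delta\to\infty$ in both.

\emph{Upper bound.} In \eqref{two} take $d=m^{2/3}\Delta^{1/3}$ and $x=m^{-1/3}\Delta^{-2/3}$. Then $x\Delta\to0$ and $xd\to\infty$. By \eqref{nu}, $\nu_{\Delta+d}/\nu\to1$ and $x/\nu\to\infty$. Under (S$j$), Proposition \ref{prop:real} therefore gives
\[
1+\rho\le(1+o(1))\,\frac{A_j}{x^2\Delta^2}\cdot\frac{x^2}{\nu^2},
\]
where the $o(1)$ does not depend on the announcement.

\emph{Lower bound.} Fix $Q,A,c,R$ from Proposition \ref{prop:Q}. For $R_1\in\mathcal A$ with $\|R_1-R\|_\infty\le1$, put $D(\sigma)=1+c\sigma+\sigma^2R_1(\sigma)$. Uniformly in $R_1$ and $0\le t\le1$, we have $\Im(D(iy)e^{-iyt})=(c-t)y+O(y^2)$. Since $c>1$, we can fix $y_0>0$ such that
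\begin{equation}\label{lead}
\Im\big(D(iy)e^{-iyt}\big)>0\qquad(0<y\le y_0,\ 0\le t\le1).
\end{equation}
Next choose $R_1$ so close to $R$ that $Q_1=AD/\sigma^2$ retains the distance property of Proposition \ref{prop:Q} for this $y_0$.

For any $h>0$, real polynomials in $1/(1+h\sigma)$ are dense in $\mathcal A$, because polynomials are dense in the disc algebra. In the second regime we take $R_1$ to be such a polynomial, of degree $n$, with $h=\varepsilon/\Delta$. These polynomials are also Laplace transforms of finite measures. In the first regime we truncate such a measure, so that $R_1$ is the transform of a measure on $[0,n]$. In both regimes $n$ is now fixed.

Let $\tilde\ell,\tilde E,\tilde\nu,\tilde m$ belong to the smaller class $\W_{T-n\Delta}$ or $\D_{K-n}$. Then $\tilde m/\Delta\to\infty$ and $\tilde\nu/\nu\to1$; for windows, the latter is \eqref{nu} applied to the smaller class with $d=n\Delta$. Define
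\[
H(s)=\tilde\ell(s)D(s\Delta),\qquad\rho=\frac{A}{\tilde\nu^2\Delta^2},\qquad\text{so that}\qquad\rho H(s)=\tilde E(s)\,Q_1(s\Delta).
\]
By Proposition \ref{prop:ell}, $H$ lies in the given class.

Consider $L=\rho H(i\omega)e^{-i\omega\tau}$ for $\omega\ge0$ and $\tau/\Delta\in I_j$. At $\omega=0$ it is positive. For $0<\omega\Delta\le y_0$, \eqref{ellprop} and \eqref{lead} show that $L$ is the product of a point of the closed lower half-plane and a point of the open upper half-plane. Such a product is never negative. For $\omega\Delta\ge y_0$, \eqref{ellprop} shows that $\tilde E(i\omega)\to1$ uniformly, so $L$ eventually keeps a positive distance from $\Sigma$.

Thus all these values of $L$, and their conjugates, lie in a compact set disjoint from $\Sigma$. Hence $|1+\kappa L|$ is bounded below on the axis, uniformly in $0\le\kappa\le1$. Lemma \ref{lem:basic}(b), with parameter $\kappa$, gives (S$j$). So $\liminf\rho_j\nu^2\Delta^2\ge A$, and we let $A\to A_j$.
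\end{proof}

\begin{corollary}\label{cor}
Fix $T,\mu,\theta>0$ and $N$. Let $\Delta^*(\lambda)$ be the supremum of the delays $\Delta$ for which some announcement in $\W_T$ satisfies \emph{(S4)}. Then, as $\lambda\to\infty$,
\[
\Delta^*(\lambda)\sim\frac{4}{e\nu}\sqrt{\frac{N\mu}{\lambda\theta}} .
\]
\end{corollary}
\begin{proof}
The function $\Delta\mapsto\rho_4$ is finite and nonincreasing. Invert its asymptotics as $\Delta\to0$.
\end{proof}

For comparison, put $c=\delta\lambda\theta/N$ in the formula of \cite{nprw} for the velocity announcement. It gives $\Delta_{cr}\sim\sqrt{1-c^2}\,\arccos(-c)\,N/(\lambda\theta)$, and the largest coefficient is about $1.82$. The current velocity therefore gains about $16\%$ over the queue length alone. A window of any fixed positive length gains a factor of order $\sqrt\lambda$.

\section{The Number of Derivatives Needed for a Given Delay}\label{sec:number}
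We now fix the delay and ask for the least memory that suffices. The answer depends strongly on what the manager knows.

\begin{theorem}\label{thm:table}
Fix $\mu,\varepsilon,\Delta>0$ and let $\rho\to\infty$. For each requirement, let $T_{\min}$ be the infimum of the $T$, and $K_{\min}$ the least $K$, such that some announcement in $\W_T$, respectively $\D_K$, satisfies it. Then:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Requirement&$T_{\min}$&$K_{\min}$\\
\midrule
\emph{(S1)} one load, one delay&$=\Delta\log_2\rho+O(1)$&$\asymp\log\rho$\\
\emph{(S2)} one load, all shorter delays&$\asymp\log^2\rho$&$\asymp\log^2\rho$\\
\emph{(S3)} all lower loads, one delay&$\sim\frac{\pi}{2}\Delta\sqrt\rho$&$\sim\frac{\pi\Delta}{4\varepsilon}\sqrt\rho$\\
\emph{(S4)} all lower loads, all shorter delays&$\sim\frac{\pi e}{4}\Delta\sqrt\rho$&$\sim\frac{\pi e\Delta}{8\varepsilon}\sqrt\rho$\\
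\bottomrule
\end{tabular}
\end{center}
Here $\asymp$ means that the ratio lies between positive constants depending on $\mu,\varepsilon,\Delta$.
\end{theorem}

Three parts of this have precedents. The sufficiency of the window in row (S3) already follows from \cite{dk}. The factor $\log2$ in row (S1) appears in a bound for polynomials due to Carneiro and Vaaler \cite{cv}. Functions that omit two values, which we use for row (S2), are a familiar tool in simultaneous stabilization \cite{blondel}.

\begin{proof}
The classes increase with $T$ and $K$. The last two rows follow from Theorems \ref{thm:bound} and \ref{thm:sharp}, with $\nu\sim\pi/T$ or $\nu\sim\pi/(2\varepsilon K)$. For the other rows put $M=\Delta+\beta'(0)$. This equals $T+\Delta+2/\mu$ or $2\varepsilon(K-1)+\Delta+2/\mu$.

\emph{Necessity for (S1).} The function $h=f'/f$ is bounded in $\Pi$ and is $O(e^{-\Delta\Re s})$. By \eqref{phase}, $\Re h=-\varphi'\ge-M/2$ on the axis, and hence $\Re h\ge-M/2$ in $\Pi$. Lemma \ref{lem:basic}(a), applied to $h/(h+M)$, gives $h(x)\ge-M/(e^{\Delta x}+1)$ for $x>0$. Therefore
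\[
\log(1+\rho)=-\int_0^\infty h(x)\,dx\le\frac M\Delta\log2 .
\]

\emph{Sufficiency for (S1).} Let $k=\lfloor\log_2(1+\rho)\rfloor+1$, and choose $r\in(0,1)$ with $(1+r)^k=1+\rho$. The announcement for which $f=(1+re^{-s\Delta})^k$ is stable and lies in $\W_{(k-1)\Delta}$. The construction for $\D_K$ is in Appendix \ref{app:K}.

\emph{Necessity for (S2).} Letting $\tau\downarrow0$, Hurwitz's theorem shows that $f_0=1+\rho H$ has no zeros in $\Pi$. The function $F=f_0/(1-e^{s\Delta})$ equals $1$ only at zeros of $f=1+\rho He^{-s\Delta}$. So $F$ omits $0$ and $1$ in $\Pi$, and $F=O(e^{-\Delta\Re s})$ for $\Re s\ge1$.

Recall the modular function
\[
J(w)=16w\prod_{n\ge1}\Big(\frac{1+w^{2n}}{1+w^{2n-1}}\Big)^8,\qquad|w|<1 .
\]
The map $z\mapsto J(e^{i\pi z})$ is the universal covering of $\mathbb C\setminus\{0,1\}$ by the upper half-plane \cite[Chapter VI]{nehari}. Thus $F=J(w(s))$ with $w$ analytic and $|w|<1$. We choose the lift that is given, for large $\Re s$, by the local inverse of $J$ at $0$. Lemma \ref{lem:basic}(a) then gives $|w(x)|\le e^{-\Delta x}$.

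Since $-\sum_n\log(1-e^{-n\Delta x})\le\pi^2/(6\Delta x)$, we get $|f_0(x)|\le16\exp(4\pi^2/(3\Delta x))$. The same bound holds for $f(x)$, which is a convex combination of $1$ and $f_0(x)$. Using $h\ge-M/2$ on $(0,x)$,
\[
\log(1+\rho)\le\min_{x>0}\Big(\log16+\frac{4\pi^2}{3\Delta x}+\frac{Mx}2\Big)=\log16+2\pi\sqrt{\frac{2M}{3\Delta}} .
\]

\emph{Sufficiency for (S2).} For even $n$ define, in the two classes respectively,
\[
u(s)=\frac2n\int_0^n\Big(1-\frac tn\Big)e^{-st}dt,\qquad
u(s)=\frac1n+\frac2n\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)z^j,\quad z=\frac{1-\varepsilon s}{1+\varepsilon s}.
\]
In both cases $u(0)=1$ and $u\to0$ at infinity in $\overline\Pi$. Positivity of the Fej\'er kernel gives $\Re u\ge0$ there. Integration or summation by parts gives $|u|\le4/(n|s|)$ or $|u|\le4/(n|1-z|)$. So $|u(i\omega)|\le C/n$ for $|\omega|\ge1/(2\Delta)$.

With $k$ and $r$ as above, set $f_0=(1+ru)^k$ and $H=(f_0-1)/\rho$. Then $|f_0|\ge1$ on $\overline\Pi$. Take $n$ to be a large enough constant multiple of $k$, so that $|f_0(i\omega)-1|\le\frac12$ for $|\omega|\ge1/(2\Delta)$. For $0\le\tau\le\Delta$, the function
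\[
1+(f_0-1)e^{-s\tau}=e^{-s\tau}(f_0+e^{s\tau}-1)
\]
has modulus at least $\frac12$ on the axis. To see this, use the left side for $|\omega|\ge1/(2\Delta)$ and the right side otherwise. It is continuous in $\tau$ for the supremum norm, because $f_0-1$ vanishes at infinity. Lemma \ref{lem:basic}(b) gives (S2). Finally, $H$ lies in $\W_{nk}$ or $\D_{nk}$, and $nk=O(\log^2\rho)$.
\end{proof}

The short announcements of the first two rows come at a price. By Theorem \ref{thm:bound}, when $\rho$ is large, any announcement with so little memory loses stability at some \emph{lower} arrival rate.

\section{Stability Under Large Disturbances}\label{sec:global}
So far we have studied the linearized system. We now show that the square-root law survives the nonlinearity of \eqref{model}, at the cost of a constant factor for each $N$. The proof uses the multiplier method of Zames and Falb \cite{zf}.

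\begin{theorem}\label{thm:global}
Fix $\mu$, and fix a class $\W_T$ with $T>0$ or $\D_K$ with $K\ge2$. Let $c_0=21/20$. The announcement
\begin{equation}\label{Hglobal}
H(s)=\ell(s)\,(1+c_0\Delta s)\,(1+\tfrac12\Delta s)
\end{equation}
lies in the class, and there is $\Delta_0>0$ with the following property. If
\[
0<\tau\le\Delta\le\Delta_0\qquad\text{and}\qquad\Delta\le\frac1\nu\sqrt{\frac{2\mu}{\lambda\theta}},
\]
then, for every $N\ge2$, the announcement is stable and every solution of \eqref{model} converges to the equilibrium.
\end{theorem}
\begin{proof}
Membership in the class is Proposition \ref{prop:ell} with constant $R$. Write $\sigma=s\Delta$, $y=\omega\Delta$ and $\kappa=\lambda\theta\nu^2\Delta^2/(2\mu)\le1$. Put
\[
G=\frac{\lambda\theta}{2\mu}He^{-s\tau},\qquad Y_0=\frac{\sigma}{1+\sigma/2},\qquad\text{so that}\qquad Y_0G=\kappa E(s)\,\frac{1+c_0\sigma}{\sigma}\,e^{-s\tau}.
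\]

\emph{Step 1: a frequency inequality.} We first check that $\ell(i\omega)\notin[0,\infty)$ for $\omega>0$. By \eqref{ellprop}, $\Im\ell(i\nu)=-m\nu/4$. Elsewhere $\Im\ell$ vanishes only if $B=-1$, in which case $\omega>\nu$ and $\ell=\nu^2/(\nu^2-\omega^2)<0$. So $\ell(i\omega)$ has argument $-\alpha(\omega)$ with $0<\alpha\le\pi$. Moreover $\alpha(\omega)\sim4\omega/(m\nu^2)$ at $0$, and $\alpha\to\pi$ at infinity. Hence $\alpha(\omega)\ge c_1\min(\omega,1)$ for some $c_1>0$.

Fix $y_0\in(0,c_1/c_0]$ such that $\arctan(c_0y)\ge y$ on $[0,y_0]$, and take $\Delta_0\le c_1/c_0$. For $0<y\le y_0$, the angle $\chi=\arctan(c_0y)-\omega\tau$ satisfies $0\le\chi\le c_0y\le\alpha$. The argument of $Y_0G$ is $\pi/2-\alpha+\chi$, so $\Re Y_0G\ge0$. Also $\Re Y_0=2y^2/(4+y^2)>0$.

For $y\ge y_0$ put $u=\omega\tau\in[0,y]$. Then
\[
\Re Y_0(1+G)=(1-\kappa)\frac{2y^2}{4+y^2}+\kappa\Big[\frac{2y^2}{4+y^2}+c_0\cos u-\frac{\sin u}{y}\Big]+O(|E-1|).
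\]
The bracket has a positive lower bound by Appendix \ref{app:trig}. By \eqref{ellprop}, the error is uniformly small when $\Delta_0$ is small.

Thus $\Re Y_0(1+G)$ is nonnegative on the axis, and is bounded below by a positive constant outside any neighbourhood of $0$. Near $0$ we have $\Re(1+G)\ge1$, and $G$ is bounded. So for small $\gamma>0$, the multiplier $Y=\gamma+Y_0$ satisfies
\begin{equation}\label{freq}
\Re Y(i\omega)\big(1+G(i\omega)\big)\ge c>0\qquad(\omega\in\mathbb R).
\end{equation}
Since $\Re Y\ge\gamma$, the same holds with $tG$ in place of $G$, uniformly in $0\le t\le1$. Lemma \ref{lem:basic}(b), at $t=2/N$, gives stability.

\emph{Step 2: the logit nonlinearity.} On $\mathbb R^N$ let $\Psi(x)=\log(\frac1N\sum e^{x_i})-\frac1N\sum x_i$. Its Hessian form at a vector $z$ is a variance of the coordinates of $z$. It therefore lies between $0$ and $(\max z_i-\min z_i)^2/4\le|z|^2/2$. Write $v=\nabla\Psi(x)$ and $v'=\nabla\Psi(x')$. A convex function with $\frac12$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nest}
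\[
\Psi(x')\ge\Psi(x)+\langle v,x'-x\rangle+|v-v'|^2 .
\]
With $V(x)=\Psi(x)-|v|^2$ and $\xi=x-2v$, this becomes
\begin{equation}\label{diss}
\langle v,\xi-\xi'\rangle\ge V(x)-V(x').
\end{equation}
Taking $x=0$ gives $V\ge0$. Taking $x'=0$ gives $\langle v,\xi\rangle\ge0$.

Along a solution put $x_i(t)=-\theta(a_i(t)-q^*)$ for $t\ge0$, and $x=0$ for $t<0$. Regard $G$ and $Y$ as causal convolution operators. Equations \eqref{model} and \eqref{ann} give $\xi=-2(1+G)v+\zeta$, where $\zeta$ comes from the initial history and is bounded and exponentially decaying.

By \eqref{diss}, for all $r,t_1>0$,
\[
\int_0^{t_1}\langle v(t),\xi(t)-\xi(t-r)\rangle\,dt\ge\int_{t_1-r}^{t_1}V(x(t))\,dt\ge0 .
\]
Now $Y=\gamma+2\big(1-1/(1+s\Delta/2)\big)$, and $1/(1+s\Delta/2)$ is the transform of a probability density. Hence $\int_0^{t_1}\langle v,Y\xi\rangle\,dt\ge0$. Apply Parseval's identity to $v\mathbf 1_{[0,t_1]}$, and use causality and \eqref{freq}. In the norm of $L^2(0,t_1)$ this gives
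\[
2c\|v\|^2\le\|v\|\,\|Y\zeta\| .
\]
So $v\in L^2(0,\infty)$. For $t>\tau$ we have $\dot q_i=\lambda v_i(t-\tau)-\mu(q_i-q^*)$, and it follows that $q_i\to q^*$.
\end{proof}

For $\W_T$ and large $\lambda$, the delay allowed by Theorem \ref{thm:global} is asymptotically $(e/4)\sqrt{2/N}$ times $\Delta^*(\lambda)$. For two queues this is $68\%$ of the optimum. For $\D_2$ we have $\nu^2=\mu/\varepsilon$ and $\ell=\mu/((s+\mu)(1+\varepsilon s))$, so \eqref{Hglobal} is simply
\[
\varepsilon\dot a_i+a_i=q_i+1.55\,\Delta\,\dot q_i+0.525\,\Delta^2\,\ddot q_i .
\]
For small $\Delta$, it is globally stabilizing whenever $\lambda\theta\Delta^2\le2\varepsilon$.

\section{Conclusion}
Consider a manager who uses a linear announcement with a fixed window, and who wants local stability at every demand level up to the peak and at every delay up to a bound. For large $\lambda$, the best bound is of order $\lambda^{-1/2}$, and Corollary \ref{cor} gives its constant. Announcements based on the current length and velocity reach only order $\lambda^{-1}$. Higher derivatives help through the memory in their smoothing: under (S3) and (S4), $K$ derivatives smoothed over a time $\varepsilon$ are asymptotically worth a window of length $2\varepsilon K$.

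Several questions remain. We have not found the constants in the three entries of Theorem \ref{thm:table} marked $\asymp$. We do not know the best constant for global stability, or its true dependence on $N$. Finally, the nearly optimal announcements have small stability margins, and the fluid model ignores noise. It would be useful to know how much of the gain remains when random fluctuations of the queues are penalized.

\section{Appendix}
\subsection{Logarithmically many derivatives for one load and one delay}\label{app:K}
We complete row (S1) of Theorem \ref{thm:table}. Rescale time so that $\varepsilon=1$. Let $k=\lceil\log(1+\rho)/\log\frac32\rceil$, and choose $r\in(0,\frac12]$ with $(1+r)^k=1+\rho$. Put
\[
F(s)=\Big(1+\frac{re^{-s\Delta}}{(1+s)^4}\Big)^k,\qquad P(s)=e^{s\Delta}(F(s)-1),\qquad z=\frac{s}{1+s}.
\]
The variable $z$ maps $\Re s>-\frac34$ onto a disc containing $0$, and $P$ is analytic in this disc and continuous on its closure. Let $P_n$ be the Taylor polynomial of $P$ in $z$ of degree $n-1$. Since $P_n(0)=\rho$, the function $H=P_n/\rho$ lies in $\D_n$.

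For imaginary $s$, Cauchy's formula for the remainder gives
\[
P(s)-P_n(s)=\frac1{2\pi i}\int_{\Re s'=-3/4}P(s')\Big(\frac z{z'}\Big)^n\Big(\frac1{s'-s}-\frac1{1+s'}\Big)ds',
\]
with the line oriented downwards. The last factor has modulus below $6$. Write $s'=-\frac34+i\omega'$ and $t=1/(1+\omega'^2)$. Then $|z'|^2\ge1+t/2$, so $|z'|\ge e^{t/6}$. Also $|P(s')|\le Ckt^2e^{Ckt}$, where $C$ depends only on $\Delta$. Taking $n=\lceil6(C+1)k\rceil$, we get
\[
|P(s)-P_n(s)|\le C|z|^n\int_{\mathbb R}\frac{kt\,e^{-kt}}{1+\omega'^2}\,d\omega' .
\]
The integral tends to $0$ as $k\to\infty$, by dominated convergence.

At $s=i\omega$ we have $|F|\ge\big(1-(1+\omega^2)^{-1}\big)^k=|z|^{2k}\ge|z|^n$. So for large $k$, the function $f=1+P_ne^{-s\Delta}$ satisfies $|f/F-1|\le\frac12$ on the axis. Since $|F|\ge2^{-k}$ in $\Pi$, the maximum principle extends this bound to $\Pi$. Thus (S1) holds with $K=n=O(\log\rho)$.

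\subsection{A trigonometric inequality}\label{app:trig}
We show that
\[
X(y,u)=\frac{2y^2}{4+y^2}+\frac{21}{20}\cos u-\frac{\sin u}{y}
\]
has a positive lower bound for $y\ge y_0>0$ and $0\le u\le y$. As $y\to\infty$, its lower limit is at least $19/20$, uniformly in $u$. By compactness it suffices to prove $X>0$.

This is clear for $u=0$. For $u\ge\pi$,
\[
X\ge\frac{2\pi^2}{4+\pi^2}-\frac{21}{20}-\frac1\pi>0 .
\]
For $0<u<\pi$ we have $X(y,u)\ge X(u,u)$. With $w=u^2$, the alternating Taylor series gives
\[
\frac{\sin u}u-\cos u\le\frac w3\Big(1-\frac w{10}+\frac{w^2}{280}\Big).
\]
On $[0,\pi^2]$, the cubic $(4+w)(1-w/10+w^2/280)$ is largest at $w=8-2\sqrt2$, where it is less than $5.4$. Hence
\[
X(u,u)\ge\frac{u^2}{5(4+u^2)}+\frac{\cos u}{20}.
\]
This is positive for $u\le\pi/2$. For $u>\pi/2$, the first term exceeds $0.07$, so it is positive there too.

\end{document}
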